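\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HDNF}{\mathcal{H}_{\mathrm{DNF}}}
\newcommand{\HDT}{\mathcal{H}_{\mathrm{DT}}}
\newcommand{\prob}{\mathbb{P}}

\begin{document}

\title{Learning DNFs Using Local Membership Queries:\\ Keep the Maximal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 1-local membership query asks for the label of a point that differs from a
training example in one coordinate. \citet{bary2015} proved that such queries
suffice to learn a small DNF formula, provided that each term has a
non-negligible probability of being satisfied \emph{evidently}. The known
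proofs extract a candidate term from each positive example, test the
candidates on a second sample, and bound the error of the wrong candidates
that pass the test.

We give a simpler proof, in which nothing is tested. Every candidate is a
subset of a true term, so once all the true terms have appeared, they are
precisely the maximal candidates. The only probabilistic step is one union
bound. The conclusion is also stronger: the formula is recovered exactly, from
a sample whose size does not depend on the required accuracy.
\end{abstract}

\section{Introduction}

\textit{How can a learner recognize a wrong guess?}
Think of a cook who finds out what makes a dish work by altering one
ingredient at a time, and listing the ingredients whose alteration spoils it.
She may miss an important ingredient, because altering it happened to produce
another good dish. She will never list an irrelevant one. Her lists err only
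by omission, and so an incomplete list is exposed as soon as she holds it next
to the complete one. No further tasting is needed.

The cook's experiments are 1-local membership queries, in the sense of
\citet{awasthi2012}. The main theorem of \citet{bary2015} says that these
queries suffice to learn a DNF formula with at most $n^2$ terms, if for every
term a random example has probability at least $n^{-3}$ of satisfying it
\emph{evidently}. This means that the example satisfies the term, and that
neither it nor any of its neighbours satisfies another term. Flipping the
coordinates of an evident example identifies its term. The difficulty is that
the learner is not told which examples are evident, and the other examples may
produce wrong terms.

We resolve this difficulty as the cook does. View terms as sets of literals.
The candidate produced by any positive example is contained in a true term. By
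a union bound, with high probability every true term is itself a candidate.
No true term contains another, so the maximal candidates are the true terms.

This is the entire argument. It is written out in Claim~\ref{claim:subset},
inequality~(\ref{eq:union}) and the proof of Theorem~\ref{thm:main}, and it
relies on no earlier result. It recovers the formula exactly from
$O(n^3\log n)$ examples, where the original proof obtains error $\epsilon$
from $O\big(\frac{n^3\log n}{\epsilon}\log\frac{n}{\epsilon}\big)$ examples.

The remaining statements of the paper are not needed for the main theorem.
They show that the same algorithm proves Bary's other upper bound
(Theorem~\ref{thm:all}), and that a small variation handles the more general
assumption of \citet{bds2020} (Theorem~\ref{thm:relative}). For completeness
we also include Bary's lower bound (Theorem~\ref{thm:lower}).

\section{Previous Work}

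\subsection{PAC and Membership Queries}

Learning from random examples, with or without membership queries, goes back
to \citet{valiant1984}. Decision trees illustrate what queries can add. They
are learnable in polynomial time with unrestricted queries
\citep{bshouty1995}, while \citet{vardi2026} recently showed that they are not
learnable in polynomial time from examples alone, under a subexponential
hardness assumption for learning with errors.

\subsection{Local Membership Queries}

\citet{awasthi2012} introduced local queries, and used $O(\log n)$-local ones
to learn sparse polynomials under locally smooth distributions. The two works
closest to ours are the thesis of \citet{bary2015}, which defined evident
examples, and the paper of \citet{bds2020}, which is based on it.

Both works deal with wrong terms statistically. They draw a second, larger
sample, and delete each candidate that accepts one of its negative examples.
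Some wrong candidates may survive. The expected error of the survivors is
bounded by separating those with small error from those with large error.
Markov's inequality is then applied, and the result is combined with a bound
on the error due to missing terms. Our proof of the main theorem replaces this
stage, and all of its analysis, by a comparison of sets.

\subsection{Other Related Work}

The way we form candidates is not new. It is the one used by \citet{bary2015},
and earlier by \citet{blum1992} for learning $k$-term DNFs. The latter work
also uses the fact that the candidate of an example satisfying a single term
is a subset of that term; see the account in \citet[Section~4]{alman2025}.
That an evident example yields its whole term is Claim~1 of \citet{bary2015}.
Related ideas are the textbook test for essential prime implicants, which
inspects the neighbours of a positive point, and the teaching sets for DNFs of
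\citet{lee2007}, which are built from well-isolated positive points and their
neighbours. What we add is the observation that, given evident examples,
inclusion among the candidates already decides which of them are correct.

\section{Setting}

\subsection{The PAC Model}

An unknown target $h^\star:\{-1,1\}^n\to\{0,1\}$ labels points
$\x_1,\ldots,\x_m$, drawn independently from an unknown distribution $\cD$.
Given the sample $S=((\x_i,h^\star(\x_i)))_{i=1}^m$, the learner outputs a
hypothesis $\hat h$, whose \emph{loss} is
$L_{\cD,h^\star}(\hat h)=\prob_{\x\sim\cD}[\hat h(\x)\neq h^\star(\x)]$.

\begin{definition}[Learning algorithm]
An algorithm \textbf{learns} a class with respect to a family of pairs
$(\cD,h^\star)$, with $h^\star$ in the class, if two conditions hold. First,
running the algorithm and evaluating its output both take time polynomial in
$m$ and $n$. Second, for some polynomial $P$, every pair in the family, every
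$\epsilon>0$ and every $m\ge P(n,1/\epsilon)$, the loss is below $\epsilon$
with probability at least $\frac34$.
\end{definition}

\subsection{(Local) Membership Queries Model}

Write $\x^{\oplus j}$ for $\x$ with its $j$th coordinate negated. The points
$\x^{\oplus 1},\ldots,\x^{\oplus n}$ are the \emph{neighbours} of $\x$.

\begin{definition}[Local queries]
A \textbf{1-local query} asks for the value of $h^\star$ at a sample point or
at a neighbour of one. A class is \textbf{1-LQ learnable} with respect to a
family if it is learned by an algorithm that may make 1-local queries. It is
\textbf{PAC learnable} if it is learned by an algorithm that makes no queries.
\end{definition}

\section{Learning DNFs with Evident Examples Using 1-local MQ}

\subsection{Definitions and Notations}

A \emph{term} is a conjunction of literals, and we identify it with the set of
those literals. Thus, if $T\subseteq T'$, every point that satisfies $T'$ also
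satisfies $T$. A \emph{DNF formula} $F=T_1\vee\cdots\vee T_d$ computes a
function $h_F$. We call $F$ \emph{small} if $d\le n^2$, and let $\HDNF$ be the
class of functions computed by small formulas. The next two definitions are
those of \citet{bary2015}.

\begin{definition}
A point $\x$ satisfies a term $T$ of $F$ \textbf{evidently} if $\x$ satisfies
$T$, and no other term of $F$ is satisfied by $\x$ or by a neighbour of $\x$.
\end{definition}

For a term $T$ of $F$, put
\[
p_T=\prob_{\x\sim\cD}[\x\text{ satisfies }T],\qquad
q_T=\prob_{\x\sim\cD}[\x\text{ satisfies }T\text{ evidently}].
\]

\begin{definition}
Let $h^\star=h_F$ for a small formula $F$. The pair $(\cD,h^\star)$ is
\begin{itemize}
\item \textbf{realized by $F$ with evident examples} if each positive point in
the support of $\cD$ satisfies some term evidently;
\item \textbf{weakly realized by $F$ with evident examples} if
$q_T\ge n^{-3}$ for every term $T$ of $F$.
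\end{itemize}
\end{definition}

\begin{remark}
We keep the constants $n^2$ and $n^{-3}$ for ease of comparison. The proofs
are the same for any polynomial and any inverse polynomial.
\end{remark}

\subsection{Upper Bounds}

Fix a small formula $F$ with $h^\star=h_F$. For a positive point $\x$, let
$\ell_j(\x)$ be the literal on the $j$th variable that is true at $\x$, and
define
\[
T_{\x}=\{\ell_j(\x)\;:\;h^\star(\x^{\oplus j})=0\}.
\]

\begin{claim}\label{claim:subset}
If $\x$ satisfies a term $T$ of $F$, then $T_{\x}\subseteq T$. If it does so
evidently, then $T_{\x}=T$, and $T$ contains no other term of $F$.
\end{claim}

\begin{proof}
Every literal of $T$ has the form $\ell_j(\x)$. If $\ell_j(\x)\notin T$, then
$\x^{\oplus j}$ still satisfies $T$, so $\ell_j(\x)\notin T_{\x}$. Now let
$\x$ be evident. If $\ell_j(\x)\in T$, then $\x^{\oplus j}$ satisfies neither
$T$ nor any other term, so $\ell_j(\x)\in T_{\x}$. Finally, another term
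contained in $T$ would be satisfied by $\x$, which is excluded.
\end{proof}

The terms $T_{\x}$ of the positive examples in $S$ are the \emph{candidates}.
A candidate is \emph{maximal} if it is not a proper subset of another
candidate.

\begin{algorithm}[ht]
\caption{Keep the maximal candidates}\label{alg}
\textbf{Input:} a sample $S\in(\{-1,1\}^n\times\{0,1\})^m$\\
\textbf{Output:} a DNF formula $H$
\begin{algorithmic}
\FORALL{$(\x,1)\in S$}
\STATE query the neighbours of $\x$ and form the candidate $T_{\x}$
\ENDFOR
\RETURN the disjunction $H$ of the distinct maximal candidates
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} makes at most $nm$ queries, all of them 1-local. It takes
time $O(nm^2)$ and returns at most $m$ terms, so only its loss needs to be
examined. Call a term of $F$ \emph{revealed} if some example in $S$ satisfies
it evidently. For $\gamma>0$ and $m\ge\gamma^{-1}\ln(4n^2)$, the union bound
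gives
\begin{equation}\label{eq:union}
\prob[\text{some term $T$ with $q_T\ge\gamma$ is not revealed}]
\le n^2e^{-\gamma m}\le\tfrac14 .
\end{equation}

We begin with the case in which wrong candidates cannot arise.

\begin{theorem}[{\citealp[Theorem~1]{bary2015}}]\label{thm:all}
With respect to pairs realized by a small DNF with evident examples, $\HDNF$
is 1-LQ learnable. Algorithm~\ref{alg} succeeds whenever
$m\ge\frac{n^2}{\epsilon}\ln(4n^2)$.
\end{theorem}

\begin{proof}
A point of the support that satisfies $T$ is evident for some term, which can
only be $T$. Hence $q_T=p_T$. By Claim~\ref{claim:subset}, the candidates are
exactly the revealed terms, and all of them are maximal. So $H$ errs only on
points that satisfy an unrevealed term. By (\ref{eq:union}), with probability
at least $\frac34$ every unrevealed term has $p_T<\epsilon/n^2$, and then the
loss is below $\epsilon$.
\end{proof}

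We now come to the main theorem. Its first sentence is Theorem~2 of
\citet{bary2015}.

\begin{theorem}[Main theorem]\label{thm:main}
With respect to pairs weakly realized by a small DNF with evident examples,
$\HDNF$ is 1-LQ learnable. In fact, if $F$ is the realizing formula and
$m\ge n^3\ln(4n^2)$, then with probability at least $\frac34$
Algorithm~\ref{alg} returns $F$ itself.
\end{theorem}

\begin{proof}
By (\ref{eq:union}) with $\gamma=n^{-3}$, with probability at least $\frac34$
all the terms of $F$ are revealed. In that case Claim~\ref{claim:subset} says
that every term of $F$ is a candidate, that every candidate is contained in a
term of $F$, and that no term of $F$ contains another. Hence the maximal
candidates are exactly the terms of $F$.
\end{proof}

For an illustration, take $F=(x_1\wedge x_2)\vee(\overline{x_1}\wedge x_3)$.
The point $(1,1,1)$ is not evident, and produces the wrong candidate
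$\{x_2\}$. This candidate stops being maximal when the evident point
$(1,1,-1)$ produces $\{x_1,x_2\}$.

\medskip

\citet{bds2020} assume only that $q_T\ge\rho\,p_T$ for every term, where
$\rho=1/n$ or any other fixed inverse polynomial. Now a sample point may
satisfy a rare term that is never revealed, and its candidate may be both
wrong and maximal. This is unlikely for any one given point, so it is enough
to take the output terms from a short prefix of the sample.

\begin{theorem}\label{thm:relative}
Let $0<\rho\le1$, and suppose that $q_T\ge\rho\,p_T$ for every term $T$ of
$F$. Run Algorithm~\ref{alg} on $S$, and retain in $H$ only the terms that are
candidates of the first $k=\lfloor\rho m/(8n^2)\rfloor$ examples. If
$m\ge 64n^4/(\rho^2\epsilon)$, then with probability at least $\frac34$ every
term of $H$ is a term of $F$ and the loss is below $\epsilon$.
\end{theorem}

\begin{proof}
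Let $u_r$ be the probability that a given one of $r$ independent examples
satisfies a term that none of the other $r-1$ satisfies evidently. We have
$rq(1-q)^{r-1}\le1$ for $q\in[0,1]$, this being the probability of exactly one
success in $r$ trials. Therefore
\[
u_r\le\sum_T p_T(1-q_T)^{r-1}
\le\frac1\rho\sum_T q_T(1-q_T)^{r-1}\le\frac{n^2}{\rho r}.
\]

Except with probability $ku_m\le\frac18$, every term satisfied by one of the
first $k$ examples is revealed. By Claim~\ref{claim:subset}, each candidate of
these examples then lies in a term of $F$ that is itself a candidate, and if
it is maximal it equals that term. So all the terms of $H$ are terms of $F$,
and $H$ accepts no negative point.

Conversely, a term $T$ with an evident example among the first $k$ always
belongs to $H$. Otherwise $T\subsetneq T_{\x}\subseteq T'$ for a positive
sample point $\x$ and a term $T'$ that $\x$ satisfies. But
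$q_{T'}\ge\rho\,p_{T'}>0$, so by Claim~\ref{claim:subset} the term $T'$
contains no other term. It follows that the mass of the positive points
rejected by $H$ has expectation at most
$u_{k+1}\le 8n^4/(\rho^2m)\le\epsilon/8$. By Markov's inequality, this mass is
below $\epsilon$ except with probability $\frac18$.
\end{proof}

This gives the learnability theorem of \citet{bds2020}, with the additional
guarantee that the output has no wrong terms. For $\rho=1/n$ our sample size
is $O(n^6/\epsilon)$ and theirs is $\tilde O(n^3/\epsilon^2)$, so here neither
bound dominates the other.

\subsection{A Lower Bound}

Without queries, the problem solved in Theorem~\ref{thm:all} is at least as
hard as learning decision trees. Both the reduction and the sufficient
condition in Claim~\ref{claim:far} come from \citet{bary2015}; we only shorten
the presentation. Let $\HDT$ be the class of functions on $\{-1,1\}^n$
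computed by decision trees with at most $n^2$ leaves.

\begin{theorem}[{\citealp[Theorem~3]{bary2015}}]\label{thm:lower}
If $\HDNF$ is PAC learnable with respect to pairs realized by a small DNF with
evident examples, then $\HDT$ is PAC learnable under all distributions.
\end{theorem}

\begin{claim}\label{claim:far}
If every two terms of $F$ have opposite literals on at least two variables,
then every positive point satisfies a term evidently.
\end{claim}

\begin{proof}
A point that satisfies one term violates each other term on at least two
variables. Each of its neighbours still violates that term on at least one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi(\x)=(\x,\x)\in\{-1,1\}^{2n}$. Given a tree for $h^\star$ with at
most $n^2$ leaves, form one term for each reachable leaf labelled $1$, by
imposing the conditions on its path on both copies of the variables. The
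disjunction $F$ of these terms is small, and $h^\star=h_F\circ\varphi$. Two
paths disagree on the variable at which they part, so their terms have
opposite literals on both copies of it. By Claim~\ref{claim:far}, for any
$\cD$ the pair $(\varphi(\cD),h_F)$ is realized by $F$ with evident examples,
where $\varphi(\cD)$ is the law of $\varphi(\x)$ for $\x\sim\cD$.

Let $\cA$ be the assumed learner. Run it on the examples
$(\varphi(\x_i),h^\star(\x_i))$, which form a sample for this pair, and
convert its output $\hat h$ to $\hat h\circ\varphi$. This takes polynomial
time, and
$L_{\cD,h^\star}(\hat h\circ\varphi)=L_{\varphi(\cD),h_F}(\hat h)$.
\end{proof}

\section{Conclusion and Future Work}

A term obtained by flipping single coordinates can be wrong only by being too
short. When every true term has an evident example in the sample, this fact
identifies the wrong candidates, and the formula can be read off with no
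validation sample and no error analysis.

Two questions seem natural. Can a filter based on inclusion reach sample size
$\tilde O(n^2/(\rho\epsilon))$ under the assumption of
Theorem~\ref{thm:relative}? And, since one mistaken answer can add a literal
to a candidate and so displace a true term, what should replace maximality
when the queries are answered by fallible annotators?

\begin{thebibliography}{}

\bibitem[Alman et~al.(2025)]{alman2025}
Alman, J., Nadimpalli, S., Patel, S., and Servedio, R.~A. (2025).
\newblock Faster exact learning of $k$-term DNFs with membership and
equivalence queries.
\newblock arXiv:2507.20336.

\bibitem[Awasthi et~al.(2012)]{awasthi2012}
Awasthi, P., Feldman, V., and Kanade, V. (2012).
\newblock Learning using local membership queries.
\newblock arXiv:1211.0996.

\bibitem[Bary(2015)]{bary2015}
Bary, G. (2015).
\newblock Learning using local membership queries.
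\newblock M.Sc. thesis, The Hebrew University of Jerusalem. arXiv:1512.00165.

\bibitem[Bary-Weisberg et~al.(2020)]{bds2020}
Bary-Weisberg, G., Daniely, A., and Shalev-Shwartz, S. (2020).
\newblock Distribution free learning with local queries.
\newblock In \emph{Algorithmic Learning Theory}, PMLR 117:133--147.
arXiv:1603.03714.

\bibitem[Blum and Rudich(1992)]{blum1992}
Blum, A. and Rudich, S. (1992).
\newblock Fast learning of $k$-term DNF formulas with queries.
\newblock In \emph{ACM Symposium on Theory of Computing}, pages 382--389.

\bibitem[Bshouty(1995)]{bshouty1995}
Bshouty, N.~H. (1995).
\newblock Exact learning Boolean functions via the monotone theory.
\newblock \emph{Information and Computation}, 123(1):146--153.

\bibitem[Lee et~al.(2007)]{lee2007}
Lee, H.~K., Servedio, R.~A., and Wan, A. (2007).
\newblock DNF are teachable in the average case.
\newblock \emph{Machine Learning}, 69:79--96.

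\bibitem[Valiant(1984)]{valiant1984}
Valiant, L.~G. (1984).
\newblock A theory of the learnable.
\newblock \emph{Communications of the ACM}, 27(11):1134--1142.

\bibitem[Vardi(2026)]{vardi2026}
Vardi, G. (2026).
\newblock Hardness of learning juntas and decision trees from subexponential
LWE.
\newblock arXiv:2611.41514.

\end{thebibliography}

\end{document}
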